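\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{R$^2$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hf}{\widehat{f}}

\title{Regression with a Ranking: A Short Proof by Counting Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordering samples is often cheaper than labeling them. Xu, Balakrishnan, Singh and
Dubrawski showed that, given $m$ noisy labels and a ranking of $n$ samples, their
Ranking-Regression algorithm estimates an $s$-H\"older function of $d$ variables with
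mean squared error $O(m^{-2/3}\log^2 n\log m+n^{-2s/d})$. Their proof rests on a risk
bound for isotonic regression and on a Vapnik--Chervonenkis inequality. We give a
short proof that invokes neither. We count the samples whose estimated value is off
by a given amount, and we use H\"older's inequality to bound the chance that the
nearest neighbor of a test point is one of them. Beyond elementary inequalities, the
proof quotes only the maximal inequality for nonnegative martingales. It also removes
the logarithmic factors and the bounds on the design density.
\end{abstract}

\section{Introduction}

With $m$ noisy labels and no other information, an $s$-H\"older function on $[0,1]^d$
can be estimated only at the rate $m^{-2s/(2s+d)}$, which is very slow when $d$ is
large. In many applications, however, a crowd worker, a clinician or an experimenter
can cheaply tell which of two samples has the larger response. This makes it natural
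to supplement a few labels with a ranking of many unlabeled samples.

\citet{xu2018} proposed the Ranking-Regression (\RR) algorithm for this setting. It
fits a monotone sequence to the labels, extends the fit to all $n$ ranked samples, and
predicts by the nearest neighbor rule. Their main result (their Theorem~1) states
that, with a perfect ranking, its mean squared error (MSE) satisfies
\begin{equation}\label{eqn:original}
\E\big(\hf(X)-f(X)\big)^2\le C_1m^{-2/3}\log^2 n\log m+C_2n^{-2s/d},
\end{equation}
with constants that may depend on $d$. The exponent of $m$ is thus free of the
dimension. The purpose of this paper is to give a simpler proof of this theorem.

\subsection{Our Contributions}

The only earlier proof of \eqref{eqn:original} that we know is the original one. It
conditions on an event on which \emph{every} Voronoi cell is small and \emph{every}
gap between labeled samples is short. The cells are controlled by a
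Vapnik--Chervonenkis bound for balls \citep{chaudhuri2010}, and the gaps by a union
bound. On this event the error of extending the fit is separated from the error of
the fit itself. The latter is bounded by a theorem of \citet{zhang2002}, which
supplies the exponent $2/3$. A third imported result bounds the distance to the
nearest neighbor \citep{gyorfi2002}.

\begin{itemize}
\item We prove the theorem, for the same algorithm, without importing any of these
results and without a high-probability event. One count treats labeled and unlabeled
samples together: on average, a fraction $O(1/(mh^3))$ of them have error above $2h$.
In place of the longest gap and the largest cell, we need the mean of one gap and the
fourth moment of one cell. Both are obtained by symmetry.
\item The shorter argument gives a stronger bound, $C_1m^{-2/3}+C_2n^{-2s/d}$, with
explicit constants and for every design distribution on $[0,1]^d$ without atoms.
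\end{itemize}

\subsection{Related Work}

The model, the algorithm and the first step of our proof, the
decomposition~\eqref{eqn:decomp}, are due to \citet{xu2018}.

For isotonic regression, the closest work is that of \citet{zhang2002}, who bounds
each fitted value by one-sided averages of the data and controls these averages by a
martingale maximal inequality. Our Lemma~\ref{lem:count} is a tail version of his
idea, arranged so that it also covers the unlabeled samples. \citet{durot2007} proves
and then integrates tail bounds of order $1/(mh^3)$ for monotone functions whose
derivative is bounded away from zero and infinity. Cutting a monotone sequence into
nearly constant blocks is standard \citep[see][]{chatterjee2015}. Our perturbation of
the fit amounts to one half of the classical min-max formula \citep{barlow1972}, and
\citet{baraud2026} uses a related perturbation to obtain $\ell_1$ bounds.

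Our geometric tools are also classical. The covering by cones is due to
\citet{stone1977}. \citet{devroye2017} write the moments of the mass of a Voronoi
cell as probabilities involving fresh sample points, as we do, and find their limits.
H\"older's inequality is applied to nearest neighbor weights by
\citet{sharpnack2019}. Lemma~\ref{lem:dist} and its proof by disjoint balls are known
\citep[see][Chapter~2]{biau2015}, and are included for completeness. What we add is
the way these ideas are combined.

Section~\ref{sec:np} states the model and the theorem and outlines the argument.
Section~\ref{sec:discussion} discusses its scope. The complete proof is in the
Appendix.

\section{Nonparametric Regression with a Perfect Ranking}\label{sec:np}

\subsection{Background and Problem Setup}

Let $\PX$ be a distribution without atoms on a set $\cX\subseteq[0,1]^d$.
\citet{xu2018} assume more, namely a density bounded above and below on $\cX$. The
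sample $\cU=(X_1,\ldots,X_n)$ and the test point $X$ are i.i.d.\ from $\PX$. The
unknown function $f:\cX\to[-M,M]$ satisfies
\[
|f(x)-f(x')|\le L\|x-x'\|^s\qquad\text{for all }x,x'\in\cX,
\]
where $0<s\le1$ and $\|\cdot\|$ is the Euclidean norm. Two kinds of information about
$f$ are available.
\begin{enumerate}
\item \textbf{Labels:} A set $\cL\subseteq\{1,\ldots,n\}$ of size $m\ge1$ is drawn
uniformly at random. For $i\in\cL$ we see $y_i=f(X_i)+\epsilon_i$, where
$\epsilon_1,\ldots,\epsilon_n$ are i.i.d.\ standard Gaussian.
\item \textbf{Ranking:} We see a permutation $\pi$ such that $\pi(i)\le\pi(j)$
implies $f(X_i)\le f(X_j)$.
\end{enumerate}
The pair $(\cU,\pi)$, the set $\cL$, the noise and the test point are independent.
Subject to this, ties in the ranking may be broken in any way.

\subsection{An Upper Bound for the \RR{} Algorithm}

The algorithm of \citet{xu2018} has three steps.
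\begin{enumerate}
\item \textbf{Fit.} Choose $(\hy_l)_{l\in\cL}$ to minimize
$\sum_{l\in\cL}(y_l-\hy_l)^2$ among all vectors in $[-M,M]^{\cL}$ that are
nondecreasing in the order given by $\pi$.
\item \textbf{Extend.} For $i\notin\cL$, set $\hy_i=\hy_k$, where $k$ is the last
labeled index before $i$ in this order. If there is none, set $\hy_i=0$.
\item \textbf{Predict.} Return $\hf(X)=\hy_\alpha$, where $X_\alpha$ is a nearest
neighbor of $X$ in $\cU$.
\end{enumerate}

\begin{theorem}\label{thm:main}
There are constants $C_1,C_2$, depending only on $d$, $M$ and $L$, such that for all
$1\le m\le n$,
\[
\E\big(\hf(X)-f(X)\big)^2\le C_1m^{-2/3}+C_2n^{-2s/d}.
\]
\end{theorem}

\noindent\textbf{Remarks:} (1) Theorem~\ref{thm:main} implies \eqref{eqn:original},
because $\log^2n\log m\ge\log^32$ for $n\ge m\ge2$. (The factor $\log m$ means that
\eqref{eqn:original} has to be read with $m\ge2$.)

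\noindent(2) For the uniform design, \citet[Theorem~2]{xu2018} give a minimax lower
bound of order $m^{-2/3}+n^{-2s/d}$. Theorem~\ref{thm:main} matches it up to
constants.

\begin{proof}[Proof Sketch]
Call a sample \emph{bad} if $|\hy_i-f(X_i)|>2h$. Cut the ranking into $O(1/h)$
blocks, on each of which $f$ varies by at most $h$. Suppose that a sample has at least
$N$ labels on each side of it within its block. Then it can be bad only if the noise,
summed from one end of the block, has average larger than $h$ in absolute value after
$N$ or more steps. This has probability at most $2e^{-Nh^2/2}$. Bad samples therefore
lie within about $1/h^2$ labels of the end of a block, and on average they make up a
fraction $O(1/(mh^3))$ of all samples.

By H\"older's inequality and a fourth moment bound for Voronoi cells, $X_\alpha$ is
bad with probability $O((mh^3)^{-3/4})$. Integrating this tail gives the term
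$m^{-2/3}$. The distance from $X$ to $X_\alpha$ gives the other term.
Appendix~\ref{sec:proofs} contains the full proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The count explains the rate. There are about $1/h$ blocks, each with about $1/h^2$
unreliable labels, and these are a small share of the $m$ labels once
$h\gg m^{-1/3}$. The tail $h^{-3}$ decays faster than a second moment requires. This
slack pays for H\"older's inequality, so no uniform control of the cells is needed.

\medskip
\noindent\textbf{Other noise distributions:} The noise enters only through
Lemma~\ref{lem:walk}. If the $\epsilon_i$ are i.i.d.\ with
$\E e^{t\epsilon_i}\le e^{t^2/2}$ for all real $t$, the martingale in that lemma
becomes a supermartingale, and the proof is otherwise unchanged.

\medskip
\noindent\textbf{Other forms of ordinal information:} \citet{xu2018} also study noisy
rankings, pairwise comparisons and linear regression. We do not revisit those results.

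\appendix

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\hf(X)=\hy_\alpha$, the smoothness of $f$ gives
\begin{equation}\label{eqn:decomp}
\E\big(\hf(X)-f(X)\big)^2\le
2\,\E\big(\hy_\alpha-f(X_\alpha)\big)^2+2L^2\,\E\|X-X_\alpha\|^{2s}.
\end{equation}
For $h>0$ let $\cB_h=\{i:|\hy_i-f(X_i)|>2h\}$ be the set of bad indices. Let
$V_i=\{x:\|x-X_i\|\le\|x-X_j\|\text{ for all }j\}$ be the Voronoi cell of $X_i$, and
let $q_i=\PX(V_i)$. Put $A=6M(M^2+2)$ and $\gamma=5^d$. We use three lemmas, which are
proved below.

\begin{lemma}\label{lem:count}
For every $h>0$, we have $\E|\cB_h|\le An/(mh^3)$.
\end{lemma}

\begin{lemma}\label{lem:cell}
For every $i$, we have $\E q_i^4\le24\gamma^4/n^4$.
\end{lemma}

\begin{lemma}\label{lem:dist}
We have $\E\|X-X_\alpha\|^{2s}\le4d\,n^{-\min\{2s/d,\,1\}}$.
\end{lemma}

Let $h_0=(A/m)^{1/3}$. The test point lies in $V_\alpha$ and is independent of the
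training data. By H\"older's inequality and Lemmas~\ref{lem:count}
and~\ref{lem:cell},
\[
\Prob(\alpha\in\cB_h)\le\E\sum_{i\in\cB_h}q_i
\le\Big(\E\sum_{i=1}^nq_i^4\Big)^{1/4}\big(\E|\cB_h|\big)^{3/4}
\le3\gamma\,(h_0/h)^{9/4}.
\]
Using this for $h>h_0$, and the bound $1$ for $h\le h_0$, we get
\[
\E\big(\hy_\alpha-f(X_\alpha)\big)^2=\int_0^\infty8h\,\Prob(\alpha\in\cB_h)\,dh
\le4h_0^2+96\gamma h_0^2\le100\gamma\,(A/m)^{2/3}.
\]
By Lemma~\ref{lem:dist} and $n^{-1}\le m^{-2/3}$, the last term of \eqref{eqn:decomp}
is at most $8dL^2(n^{-2s/d}+m^{-2/3})$. The theorem follows with $C_2=8dL^2$ and
$C_1=200\gamma A^{2/3}+C_2$. \qed

\subsubsection{Proof of Lemma~\ref{lem:count}}

Condition on $(\cU,\pi)$ and number the samples by rank, so that $\theta_i=f(X_i)$ is
nondecreasing in $i$. All $\hy_i$ and $\theta_i$ lie in $[-M,M]$, so we may assume
$h\le M$. Cutting $[-M,M]$ into intervals of length at most $h$ splits
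$\{1,\ldots,n\}$ into at most $\lceil2M/h\rceil\le3M/h$ blocks of consecutive
indices. Fix a block $\{a,\ldots,b\}$, so that $\theta_b-\theta_a\le h$. For $i$ in
the block let
\[
N_i^-=|\cL\cap[a,i]|,\qquad N_i^+=|\cL\cap[i,b]|.
\]
We claim that
\begin{gather}
\Prob(i\in\cB_h\mid\cL)\le e^{-N_i^-h^2/2}+e^{-N_i^+h^2/2},\label{eqn:point}\\
\E\,\big|\{i\in[a,b]:N_i^\pm=r\}\big|\le n/m
\qquad\text{for each sign and each }r\ge0.\label{eqn:gap}
\end{gather}
These bound the expected number of bad indices in the block by
\[
\frac{2n}{m}\sum_{r\ge0}e^{-rh^2/2}\le\frac{2n}{m}\Big(1+\frac{2}{h^2}\Big)
\le\frac{2n(M^2+2)}{mh^2},
\]
and multiplying by $3M/h$ proves the lemma.

\medskip
\noindent\textbf{Proof of Inequality~\eqref{eqn:point}:} Fix $\cL$. The bound is
trivial if $N_i^-=0$. Otherwise $\hy_i=\hy_k$, where $k=\max(\cL\cap[a,i])$.

Suppose that $\hy_k>\theta_i+2h$. Let $j\le k$ be the first index in $\cL$ with
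$\hy_j>\theta_i+2h$, which may lie outside the block. Let $J=\cL\cap[j,b]$, so that
$k\in J$ and $|J|\ge N_i^+$. Lowering the fit on $J$ by a small constant keeps it
feasible, because $\hy_j$ is strictly larger than $-M$ and than all earlier fitted
values. Since the fit is optimal, $\sum_{l\in J}(y_l-\hy_l)\ge0$. For $l\in J$ we
have $\hy_l>\theta_i+2h\ge\theta_l+h$. Hence
\[
\sum_{l\in J}\epsilon_l=\sum_{l\in J}(y_l-\hy_l)+\sum_{l\in J}(\hy_l-\theta_l)>|J|h.
\]
Let $S_r$ be the sum of the noise at the last $r$ labeled indices in $[1,b]$. We have
shown that $S_r>rh$ for some $r\ge N_i^+$. By Lemma~\ref{lem:walk}, this has
probability at most $e^{-N_i^+h^2/2}$.

If instead $\hy_k<\theta_i-2h$, let $j\ge k$ be the last index in $\cL$ with
$\hy_j<\theta_i-2h$, and raise the fit on $J=\cL\cap[a,j]$. Now $|J|\ge N_i^-$, and
the same steps give $\sum_{l\in J}(-\epsilon_l)>|J|h$. By Lemma~\ref{lem:walk},
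applied to the negated noise summed from $a$ upward, this has probability at most
$e^{-N_i^-h^2/2}$.

\medskip
\noindent\textbf{Proof of Inequality~\eqref{eqn:gap}:} List all $n$ indices in a
fixed order that begins $a,a+1,\ldots,b$. Let $T_1<\cdots<T_m$ be the positions of
the labeled indices in this list, and put $T_0=0$ and $T_{m+1}=n+1$. The vector of
gaps $T_{r+1}-T_r$ is uniform among the vectors of $m+1$ positive integers with sum
$n+1$. By symmetry, each gap has mean $(n+1)/(m+1)\le n/m$. An index with $N_i^-=r$
has its position in $[T_r,T_{r+1})$, which gives the claim for $N_i^-$. For $N_i^+$,
begin the list with $b,b-1,\ldots,a$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cell}}

By symmetry take $i=1$. Condition on $X_1$ and move the origin there. Choose a maximal
set of unit vectors at mutual distances at least $1/2$. The open balls of radius $1/4$
around them are disjoint and lie in a ball of radius $5/4$, so there are at most
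$\gamma=5^d$ of them. To each such vector attach the cone of nonzero points whose
direction is at distance less than $1/2$ from it. These cones cover
$\mathbb{R}^d\setminus\{0\}$, and two points in the same cone make an angle of less
than $60^\circ$. So if $u$ and $z$ lie in one cone and $\|u\|\le\|z\|$, then
\begin{equation}\label{eqn:cone}
\|z-u\|^2<\|z\|^2+\|u\|^2-\|u\|\|z\|\le\|z\|^2.
\end{equation}

Fix a cone $K$, and draw four fresh points $Z_1,\ldots,Z_4$ from $\PX$. If they all
lie in $V_1\cap K$, then by \eqref{eqn:cone} every $X_j$ in $K$ is strictly farther
from the origin than each of them. Thus, among the $n+3$ i.i.d.\ points
$X_2,\ldots,X_n,Z_1,\ldots,Z_4$, these four lie in $K$ and are strictly closer to the
origin than all the others in $K$. At most one set of four has this property, so by
symmetry
\[
\E\big[\PX(V_1\cap K)^4\big]=\Prob(Z_1,\ldots,Z_4\in V_1\cap K)
\le\binom{n+3}{4}^{-1}\le\frac{24}{n^4}.
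\]
Since $\PX$ has no atoms, $q_1\le\sum_K\PX(V_1\cap K)$. Minkowski's inequality
completes the proof. \qed

\medskip
\noindent\textbf{Remark (not needed for the theorem):} The factor $5^d$ comes from
allowing arbitrary designs. Suppose that $\PX$ has a density, and that balls of equal
radius centered in $\cX$ have masses within a factor $\kappa$ of each other. The
original proof makes a comparison of this kind. Then one can take $\gamma=2\kappa$.
Indeed, let $Z$ be the fresh point farthest from $X_1$, at distance $t$. The mass $U$
of the ball of radius $t$ around $X_1$ has density $4u^3$ on $[0,1]$. If $Z\in V_1$,
the open ball of radius $t$ around $Z$ contains no sample point. Hence, for $n\ge2$,
$\E q_1^4\le\E e^{-(n-1)U/\kappa}\le24\kappa^4/(n-1)^4\le24(2\kappa)^4/n^4$, and the
case $n=1$ is trivial.

\subsubsection{Proof of Lemma~\ref{lem:dist}}

Put $X_0=X$, and let $R_i\le\sqrt d$ be the distance from $X_i$ to the nearest other
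point among $X_0,\ldots,X_n$. The open balls with centers $X_i$ and radii $R_i/2$ are
disjoint, and they lie within distance $\sqrt d$ of the center of the cube. Comparing
volumes, the numbers $\rho_i=R_i/(2\sqrt d)$ satisfy $\sum_{i=0}^n\rho_i^d\le1$. By
symmetry, $\E\rho_0^d\le1/n$. If $2s\le d$, Jensen's inequality gives
$\E\rho_0^{2s}\le n^{-2s/d}$. If $2s>d$, then $\E\rho_0^{2s}\le\E\rho_0^d\le1/n$.
Finally, $\|X-X_\alpha\|^{2s}=(4d)^s\rho_0^{2s}\le4d\,\rho_0^{2s}$. \qed

\section{An Auxiliary Technical Result}

The maximal inequality of \citet{ville1939} states that a nonnegative supermartingale
$(W_r)$ with $W_0=1$ satisfies $\Prob(\sup_rW_r\ge x)\le1/x$ for all $x>0$. We use it
through the following standard consequence.

\begin{lemma}\label{lem:walk}
Let $S_0=0,S_1,S_2,\ldots$ be the partial sums of i.i.d.\ standard Gaussian
variables. For $h>0$ and $N\ge0$,
\[
\Prob(S_r>rh\text{ for some }r\ge N)\le e^{-Nh^2/2}.
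\]
\end{lemma}

\begin{proof}
The process $W_r=\exp(hS_r-rh^2/2)$ is a nonnegative martingale with $W_0=1$. If
$S_r>rh$ and $r\ge N$, then $W_r>e^{Nh^2/2}$. Apply the maximal inequality.
\end{proof}

\end{document}
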